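# INNER SEARCH METHODS WITH THE LEAST NUMBER OF STORED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Korytowski proved that, under an angle condition and provided an optimum exists, the first part of an inner search method is finite if it stores as many constraints as can be active at one point. In degenerate problems this number is not bounded in terms of the dimension $n$. A new exchange rule is given under which a list of $n$ constraints suffices, whatever the degeneracy, for all directions that satisfy the angle condition and are admissible for the stored and the active constraints. The number $n$ cannot be lowered. If the optimal set is nonempty and bounded, the angle condition can be dropped by storing $2n-1$ constraints, and at least $2n-2$ are then needed. Applications to exact solution of linear problems and to smooth cost functions are given.

**1. Introduction.** Let LP denote the problem of minimizing $x\mapsto ax$ on a nonempty polyhedron

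$$w=\{x\in R^n:\ A_lx\le b_l,\ l=1,\dots,m\},\tag{1.1}$$

where $a$ and $A_l$ are nonzero row vectors. We suppose that equality constraints have been eliminated and that a point of $w$ is known. This is the lower level problem of the inner search methods of Korytowski [7]. Put

$$s_l(x)=b_l-A_lx,\qquad I(x)=\{l:\ s_l(x)=0\},$$

$$K_0=\{d:\ ad<0\},\qquad K_E=\{d:\ A_ld\le0\ \ \forall l\in E\}.$$

The function $s_l$ is the *slack* of the $l$-th constraint. A set of constraints $E$ is *dually admissible* if $-a$ is a nonnegative combination of the vectors $A_l$, $l\in E$.

The first part of an inner search method, called Part A, looks for a dually admissible set. From a point $v^{(i)}\in w$ it follows a descent direction until a constraint is met, and it keeps some of the constraints met in a set $E^{(i)}$. The directions may cross the interior of $w$, and the user should be left as free as possible in choosing them. The task of preventing an endless zigzag therefore falls on the rule that updates $E^{(i)}$.

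The main result of [7] rests on four hypotheses. The first is the angle condition

H1. $\exists c>0\ \forall i:\ a(v^{(i+1)}-v^{(i)})\le-c\,|v^{(i+1)}-v^{(i)}|$.

Hypothesis H2 asks that, for a fixed $k$, a constraint outside $E^{(i)}$ be met in one of the iterations $i,\dots,i+k-1$. The way of securing it proposed in [7] is to take the direction from $K_0\cap K_{E^{(i)}}$. By H3, the active constraints belong to $E^{(i)}$. By H4, a constraint that has entered is kept until constraints outside the current set have been met $r$ more times. Theorem 10 of [7] states that Part A is finite if LP has an optimal solution and H1–H4 hold with $r\ge p$. Here $p$ is the greatest number of constraints active at one point of $w$, not counting those active on all of $w$. Already for $n=3$ one may have $p=m$, and then nothing may ever be discarded.

The classical remedies for zigzagging have the same dependence on degeneracy. Zoutendijk [11] retains constraints met earlier, or imposes all nearly active ones, and Topkis and Veinott [9] use every constraint in the direction problem. A generic perturbation of $b$, as in Charnes [4], gives $p\le n$, but the search then takes place in a different polyhedron. Its symbolic version only breaks ties, and we shall see an infinite zigzag without ties. The anticycling rules of Bland [2] and Zhang [10], and recent bounds on degenerate pivots [1], concern pivoting algorithms. Polynomial algorithms, such as the oracle method of Dadush, Végh and Zambelli [5] and the strongly polynomial methods reported in [8], prescribe their own trial points. We do not compete with them in running time. For freely chosen directions, the theorem of [7] is the closest result we know.

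In this paper H4 is replaced by a rule that keeps a linearly independent list, hence at most $n$ constraints. The slack of the entering constraint is written in terms of the stored slacks and the constant function 1, which counts as the oldest of all. Among the terms that do not vanish at the current point, *the second oldest* is removed. For descent directions admissible with respect to the stored and the active constraints we prove the following.

(a) If LP has an optimal solution and H1 holds, then Part A is finite, whatever the value of $p$ (Theorem 6).

(b) If $n-1$ more constraints are stored and the optimal set is nonempty and bounded, then Part A is finite without H1 (Theorem 7).

(c) No rule achieves (a) with fewer than $n$ constraints, or (b) with fewer than $2n-2$. Hypothesis H4 can fail to give finiteness for every $r\le p/2$. If the directions need not respect the stored constraints, then every rule that stores fewer than $p$ can fail (Theorems 9 and 10).

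Thus the one assumption added to those of [7], that stored constraints are respected, cannot be avoided. With restarts, the rule also solves LP exactly under H1 and no nondegeneracy assumption (Theorem 11). For a continuously differentiable cost it gives a method whose accumulation points are stationary (Theorem 12).

**2. Auxiliary results.** The first lemma is the Farkas theorem (cf. [7], Lemma 5), together with an identity obtained by substitution.

LEMMA 1. *A set $E$ is dually admissible if and only if $K_0\cap K_E=\emptyset$. If $a+\sum_{l\in E}\lambda_lA_l=0$ with $\lambda_l\ge0$, then*

$$ax=\beta+\sum_{l\in E}\lambda_ls_l(x)\quad\forall x,\qquad\text{where }\ \beta=-\sum_{l\in E}\lambda_lb_l.\tag{2.1}$$

*In particular, $\beta$ is a lower bound for the cost on $w$.*

The next lemma is essentially Lemma 8 of [7].

LEMMA 2. *If an infinite sequence $\{v^{(i)}\}\subset w$ satisfies* H1, *then either $av^{(i)}\to-\infty$ or the sequence converges to a point of $w$.*

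Proof. The costs do not increase, and summing H1 gives

$$\sum_{\nu<i}|v^{(\nu+1)}-v^{(\nu)}|\le(av^{(1)}-av^{(i)})/c.\tag{2.2}$$

If the costs are bounded below, the sequence is therefore a Cauchy sequence in the closed set $w$.

A set of constraints $B$ is *independent* if the vectors $A_l$, $l\in B$, are linearly independent. We introduce an extra index 0, which is not a constraint, and put $s_0(x)=1$ for all $x$. If $B$ is independent and $A_j=\sum_{l\in B}y_lA_l$, then we have the identity of affine functions

$$s_j=\sum_{l\in B\cup\{0\}}y_ls_l,\qquad y_0=b_j-\sum_{l\in B}y_lb_l.\tag{2.3}$$

LEMMA 3. *Let $0\le\rho<\theta\le1$, let $u,v\in w$, and let $B$ be independent. Assume that a constraint $j$ and the elements of $B$ satisfy*

$$s_j(u)>0,\qquad s_j(v)\le\rho s_j(u),\qquad s_l(v)\ge\theta s_l(u)\quad\forall l\in B.$$

*Then $j\notin B$. If, moreover,* (2.3) *holds, then the set*

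$$C=\{l\in B\cup\{0\}:\ y_ls_l(v)\ne0\}\tag{2.4}$$

*has at least two elements, and $(B\setminus\{k\})\cup\{j\}$ is independent for every $k\in C\setminus\{0\}$.*

Proof. We have $s_j(v)<\theta s_j(u)$, so $j\notin B$. The inequality $s_l(v)\ge\theta s_l(u)$ holds for $l=0$ as well. Hence a term of (2.3) that vanishes at $v$ also vanishes at $u$, and at both points the sum may be restricted to $C$. As $s_j(u)>0$, the set $C$ is nonempty. If $C=\{k\}$, then $y_k>0$ and

$$s_j(v)=y_ks_k(v)\ge\theta y_ks_k(u)=\theta s_j(u),$$

a contradiction. The last assertion follows from $y_k\ne0$.

We shall also use the *checking algorithm* of [7], Section 4. It starts at $x=v\in w$. As long as $a$ is not in the span of the vectors $A_l$, $l\in I(x)$, it chooses $d\in K_0$ with $A_ld=0$ for all $l\in I(x)$ and moves along $d$ to the first constraint met. If no constraint is met, it has found a *descent ray*, that is, a half-line in $w$ on which the cost tends to $-\infty$. Every move raises the rank of the active constraints, so there are at most $n$ moves.

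LEMMA 4. (i) *There is a real $\mu$ such that the checking algorithm finds a descent ray whenever $av<\mu$.*

(ii) *If* LP *has the optimal value $\beta^*$, then there is $\varepsilon>0$ such that the checking algorithm ends at an optimal solution whenever $av<\beta^*+\varepsilon$.*

Proof. Let $Z$ be the set of all $x\in w$ for which $a$ is in the span of $A_l$, $l\in I(x)$. For $x\in Z$ the value $ax$ is determined by $I(x)$, so the cost takes finitely many values on $Z$. Unless it finds a descent ray, the algorithm ends at some $x\in Z$ with $ax\le av$. For (i), take $\mu$ below all these values. In (ii) no descent ray exists, and we take $\varepsilon$ so that none of the values lies in $(\beta^*,\beta^*+\varepsilon)$.

**3. General characterization of the algorithms.** Iteration $i$ starts with a point $v^{(i)}\in w$ and an independent list of constraints $B^{(i)}$, ordered from the oldest to the youngest. It produces a point $v^{(i+1)}\in w$ and an *entering constraint* $j(i)$. The index 0 is regarded as older than every member of the list.

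A finite or infinite sequence of iterations is called a *run* if the following conditions hold for some constants $0\le\rho<\theta\le1$.

G1. If $i\le\nu$ and $l$ belongs to each of $B^{(i)},\dots,B^{(\nu)}$, then $s_l(v^{(\nu+1)})\ge\theta s_l(v^{(i)})$.

G2. For $j=j(i)$ we have $s_j(v^{(i)})>0$ and $s_j(v^{(i+1)})\le\rho s_j(v^{(i)})$.

G3. The list $B^{(i+1)}$ is obtained from $B^{(i)}$ by appending $j=j(i)$ as the youngest element. If $A_j$ depends linearly on $A_l$, $l\in B^{(i)}$, we also form the set $C^{(i)}$ given by (2.4) with $B=B^{(i)}$, $v=v^{(i+1)}$, and remove its second oldest element from the list.

By Lemma 3, the entering constraint is not already in the list, and the element to be removed exists. This element is not 0, so the new list is independent. Hence no list has more than $n$ elements. Note that the age of a constraint is counted from its latest entry.

The definition does not say how $v^{(i+1)}$ is found, and one iteration may consist of many line searches. The simplest realization is the following *standard algorithm*. Fix $\tau\in(0,1]$, start with $B^{(1)}=\emptyset$, and repeat three steps.

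(i) Put $E^{(i)}=B^{(i)}\cup I(v^{(i)})$. Stop if $E^{(i)}$ is dually admissible.

(ii) Choose any $d^{(i)}\in K_0\cap K_{E^{(i)}}$, which is possible by Lemma 1. If $A_ld^{(i)}\le0$ for all $l$, stop with a descent ray.

(iii) Let $j(i)$ be any index that attains

$$t^{(i)}=\min\{s_l(v^{(i)})/A_ld^{(i)}:\ A_ld^{(i)}>0\}.\tag{3.1}$$

Choose any $\tau^{(i)}\in[\tau,1]$, put

$$v^{(i+1)}=v^{(i)}+\tau^{(i)}t^{(i)}d^{(i)},\tag{3.2}$$

and update the list by G3.

Since $I(v^{(i)})\subset E^{(i)}$, we have $t^{(i)}>0$. The standard algorithm thus produces a run with $\theta=1$ and $\rho=1-\tau$. For this run H1 means that $ad^{(i)}\le-c|d^{(i)}|$ for all $i$. Such directions are always available for a small enough $c$, because there are finitely many sets $E$.

Two cases are of special interest. With *full steps*, $\tau^{(i)}=1$, we have the line search of [7]. Then H2 (with $k=1$) and H3 hold, and G3 takes the place of H4. The constraint met last is active, so $E^{(i)}$ contains at most $n-1$ nonactive constraints. With *shortened steps*, we assume that $I(v^{(1)})=\emptyset$ and $\tau^{(i)}<1$ for all $i$. Then every $v^{(i)}$ is an interior point and $E^{(i)}=B^{(i)}$. In this case at most $n$ independent constraints are ever imposed on a direction, however degenerate $w$ may be.

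**4. Convergence of Part A.** All our finiteness results follow from the next theorem, in which the cost plays no role. Dividing the indices into those that move infinitely often and those that settle is a device familiar from proofs of anticycling rules [2], [10].

THEOREM 5. *In every infinite run there is a constraint $l$, belonging to at least one of the lists, for which $s_l(v^{(i)})$ has no finite limit. In particular, the points of an infinite run do not converge.*

Proof. Suppose that $s_l(v^{(i)})\to\sigma_l<\infty$ for every $l$ that occurs in the lists, and put $\sigma_0=1$. Let $J$ be the nonempty set of constraints that enter infinitely often. By G2, $0\le\sigma_l\le\rho\sigma_l$ for $l\in J$, whence

$$\sigma_l=0\quad\forall l\in J.\tag{4.1}$$

After some iteration no constraint outside $J$ enters or leaves. Take $i_0$ so large that every element of $J$ enters at least once between that iteration and $i_0$. For $i\ge i_0$ the list $B^{(i)}$ then consists of a fixed initial part $Q$, disjoint from $J$, followed by a nonempty part contained in $J$.

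If $l\in Q$ and $\sigma_l=0$, then G1 with $\nu\to\infty$ gives $s_l(v^{(i)})=0$ for all $i\ge i_0$. If $\sigma_l>0$, then $s_l(v^{(i)})>0$ for large $i$. After increasing $i_0$ we therefore have

$$s_l(v^{(i)})\ne0\iff\sigma_l\ne0\qquad\forall l\in Q\cup\{0\},\ \forall i\ge i_0.\tag{4.2}$$

Let $k$ be the oldest element of $B^{(i_0)}\setminus Q$. As $k\in J$, it will enter again, so it must first leave. Let $i\ge i_0$ be the first iteration in which it leaves. New constraints are appended at the end of the list, so the elements of $B^{(i)}\cup\{0\}$ older than $k$ are still exactly those of $Q\cup\{0\}$. By G3, $k$ is the second oldest element of $C^{(i)}$. Thus $C^{(i)}$ contains exactly one element $q$ of $Q\cup\{0\}$.

Consider the identity (2.3) of iteration $i$. By (2.4) and (4.2), $q$ is the only index $l\in Q\cup\{0\}$ with $y_l\sigma_l\ne0$. Keeping the coefficients fixed, evaluate the identity at $v^{(\nu)}$ and let $\nu\to\infty$. The terms with $l\in J$ tend to zero by (4.1), and we obtain

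$$\sigma_{j(i)}=y_q\sigma_q\ne0.$$

Since $j(i)\in J$, this contradicts (4.1).

We can now state the main result, which replaces the requirement $r\ge p$ of [7] by a list of at most $n$ constraints.

THEOREM 6. *Assume that* LP *has an optimal solution. Then every run that satisfies* H1 *is finite. In particular, for any directions satisfying* H1, *the standard algorithm stops after finitely many iterations with a dually admissible set. With shortened steps this set is independent.*

Proof. The cost is bounded below on $w$. By Lemma 2 the points of an infinite run would converge, contrary to Theorem 5. There is no descent ray, so the standard algorithm stops in step (i). With shortened steps, $E^{(i)}=B^{(i)}$.

The angle condition was used only to make the slacks converge. The same can be achieved by storing a few constraints permanently. Put $F^{(1)}=\emptyset$. Let $F^{(i+1)}=F^{(i)}\cup\{j(i)\}$ if $A_{j(i)}$ is not in the span of $a$ and the vectors $A_l$, $l\in F^{(i)}$, and let $F^{(i+1)}=F^{(i)}$ otherwise. Then $F^{(i)}$ has at most $n-1$ elements, and $B^{(i)}\cup F^{(i)}$ has at most $2n-1$. Instead of H1 we require

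G4. For every $i$, $av^{(i+1)}\le av^{(i)}$ and $s_l(v^{(i+1)})\ge s_l(v^{(i)})$ for all $l\in F^{(i)}$.

The *extended algorithm* is the standard one with $E^{(i)}=B^{(i)}\cup F^{(i)}\cup I(v^{(i)})$. It satisfies G4 automatically.

THEOREM 7. *If an infinite run with $B^{(1)}=\emptyset$ satisfies* G4, *then $|v^{(i)}|\to\infty$. If the optimal set of* LP *is nonempty and bounded, then the extended algorithm stops with a dually admissible set for every choice of directions $d^{(i)}\in K_0\cap K_{E^{(i)}}$.*

Proof. Suppose that the points of such an infinite run have a bounded subsequence. The sets $F^{(i)}$ are eventually equal to some $F$. By G4, the sequences $av^{(i)}$ and $A_lv^{(i)}$, $l\in F$, are eventually monotone. They have bounded subsequences, so they converge. Every $A_{j(\nu)}$ is a linear combination of $a$ and the vectors $A_l$, $l\in F$. Hence the slack of every constraint occurring in the lists converges, contrary to Theorem 5.

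If the optimal set is nonempty, it has the same recession cone as $\{x\in w:\ ax\le av^{(1)}\}$. Under our assumption the latter set is therefore bounded, and it contains all the points $v^{(i)}$. The extended algorithm thus stops, and it can do so only in step (i).

When the steps are uniformly shortened, the number of iterations can be bounded independently of the directions. The proof gives no explicit value for the bound.

THEOREM 8. *Assume that* LP *has an optimal solution. Fix an interior point $v^{(1)}$ and constants $c>0$, $0<\tau\le\tau'<1$. There is an integer $N$ such that the standard algorithm makes at most $N$ iterations whenever* H1 *holds with the constant $c$ and $\tau\le\tau^{(i)}\le\tau'$ for all $i$.*

Proof. By (2.2), the points of all these runs lie in one compact set. By (3.2),

$$s_l(v^{(i)})\ge(1-\tau')^{i-1}s_l(v^{(1)})>0\quad\forall l.\tag{4.3}$$

Suppose that there are arbitrarily long runs. A diagonal argument gives a sequence of them, with lengths tending to infinity, along which, for each $i$, the points $v^{(i)}$ converge and $j(i)$, $B^{(i)}$ are eventually constant. The limit is an infinite sequence of iterations satisfying (4.3), H1, G1 with $\theta=1$, and G2 with $\rho=1-\tau$. By (4.3), we have $C^{(i)}=\{l:\ y_l\ne0\}$ both before and after the passage to the limit, so G3 holds too. This contradicts Theorem 6.

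**5. Sharpness of the results.** We first show that the improvement cannot be obtained from H4, nor without a condition such as G1. For $p\ge6$ let $\varphi=2\pi/p$ and $g_l=(\cos l\varphi,\sin l\varphi)$, with indices taken modulo $p$. Define

$$P_p=\{(u,h)\in R^2\times R:\ g_l\cdot u\le h,\ l=1,\dots,p\}.$$

Every constraint defines a facet, and all $p$ are active at the origin. The slacks sum to $ph$, so the origin minimizes $h$.

THEOREM 9. *For the cost $h$ on $P_p$ there is an infinite sequence of full steps that satisfies* H1, *has exactly one active constraint at each of its points, and has the following properties.*

(i) *Let $1\le r\le p/2$, and let $E^{(i)}$ consist of the last $r$ constraints that have been active. Then* H2–H4 *hold, and every direction lies in the interior of $K_0\cap K_{E^{(i)}}$.*

(ii) *For any sets $E^{(i)}$ with fewer than $p$ elements,* H2 *holds with $k=p$.*

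Proof. Since $1-\cos$ is strictly increasing on $[0,\pi]$, there is $\omega\in(0,1)$ such that

$$\omega\,(1-\cos(\nu+1)\varphi)>1-\cos\nu\varphi,\qquad\nu=0,\dots,\lfloor p/2\rfloor-1.\tag{5.1}$$

Put $v^{(i)}=\omega^i(g_i,1)$. Then

$$s_{i-\nu}(v^{(i)})=\omega^i(1-\cos\nu\varphi).$$

Thus $v^{(i)}\in P_p$, and only constraint $i$ is active there. The move from $v^{(i)}$ to $v^{(i+1)}$ is a full step ending on constraint $i+1$. It lowers the cost by $\omega^i(1-\omega)$ and has length at most $3\omega^i$, which gives H1.

In (i) we have $E^{(i)}\subset\{i-r+1,\dots,i\}$. By (5.1), the slacks of these constraints strictly increase during the step. Constraint $i+1$ is not among them, so H2 holds with $k=1$. Conditions H3 and H4 hold by construction. Assertion (ii) follows because any $p$ successive steps meet all the constraints.

For example, take $p=6$, $r=3$ and $\omega=4/5$. Any three constraints are independent, so the practical rule of [7], Section 7.3, which replaces the oldest constraint, permits this infinite zigzag. No ties occur in (3.1), so lexicographic tie-breaking does not help. Under G3, when constraint 4 enters the list $(1,2,3)$, the identity $s_4=s_1-2s_2+2s_3$ has no constant term, and constraint 2 leaves. Constraint 1 stays, and its positive slack keeps the points away from the origin.

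We turn to arbitrary rules. A *selection rule of size $r$* is any procedure that chooses sets $E^{(i)}\supset I(v^{(i)})$ consisting of at most $r$ constraints met in earlier line searches. It may use the data of the problem and the whole history. The first point is interior. A direction $d^{(i)}\in K_0\cap K_{E^{(i)}}$ is chosen after $E^{(i)}$, and the step is given by (3.1) and (3.2).

THEOREM 10. *Let $n\ge2$. In* (i) *and* (ii) *the steps may be full or shortened.*

(i) *There is a problem in $R^n$ with a unique optimal solution on which every selection rule of size $n-1$ admits an infinite sequence of steps satisfying* H1.

(ii) *There is a problem in $R^n$ with bounded $w$ on which every selection rule of size $2n-3$ admits an infinite sequence of steps.*

(iii) *For every $r\ge1$ there are a problem in $R^4$ with bounded $w$ and a starting point for which every selection rule of size $r$ admits arbitrarily long sequences of full steps satisfying* H1 *with $c=1/4$.*

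Proof. (i) Minimize $x_1+\dots+x_n$ subject to $x\ge0$, starting at $(1,\dots,1)$. In every iteration some constraint $x_j\ge0$ lies outside $E^{(i)}$, and so it is nonactive. With $e_l$ denoting the unit vectors, take

$$d=-e_j+\frac1{2n}\sum_{l\ne j}e_l.$$

Then $d\in K_{E^{(i)}}$, $ad\le-1/2$ and $|d|\le2$. The line search meets constraint $j$, and the construction can be repeated indefinitely.

(ii) Minimize $x_n$ on $[0,1]^n$, starting at the centre. Call the $2n-2$ bounds on $x_1,\dots,x_{n-1}$ lateral. Suppose that only lateral constraints have been met so far. Then $v_n^{(i)}>0$, and some lateral constraint $j$ is not in $E^{(i)}$. The direction

$$d=A_j^T-\tfrac12v_n^{(i)}e_n$$

belongs to $K_0\cap K_{E^{(i)}}$. It meets constraint $j$ at $t=s_j(v^{(i)})\le1$, where the last coordinate is still positive. The supposition is thus preserved.

(iii) Take $p>r$, $p\ge6$. Minimize $\xi-h$ subject to $(u,h)\in P_p$, $h\le1$ and $0\le\xi\le3$, starting at $(u,h,\xi)=(0,\frac12,2)$. Since $E^{(1)}=\emptyset$, the first step may lead to $(\varepsilon g_1,\varepsilon,1)$ for any $\varepsilon\in(0,\frac12)$. It is a full step of length less than 2, and it lowers the cost by more than $1/2$.

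Fix $\gamma$ with $1<\gamma<1/\cos\varphi\le2$, and put $\Gamma=1+p/(\gamma-1)$. Suppose that only constraints of $P_p$ have been met and that $\Gamma h<1$. Choose a constraint $j\notin E^{(i)}$ of $P_p$ and take $d=(\gamma g_j,1,0)$. Then $ad=-1$, $|d|<3$, $A_jd=\gamma-1$, and $A_ld<0$ for the other constraints of $P_p$. As $s_j\le ph$, constraint $j$ is met at a height of at most $\Gamma h<1$. Hence at least $N$ such steps can be made if $\Gamma^N\varepsilon<1$, and $\varepsilon$ is arbitrary.

By (i), the number $n$ in Theorem 6 is the least possible. By (ii), the number $2n-1$ in Theorem 7 exceeds the least possible by at most one. By (iii), Theorem 8 cannot be extended to full steps by any rule whose size depends only on $n$. For full steps, finiteness cannot be strengthened to a bound in terms of the problem, the starting point and $c$.

**6. Continuation to an optimal solution.** In [7], Part A is followed by a procedure of dual simplex type, whose finiteness is proved there under dual nondegeneracy (Theorem 15). Theorem 5 allows us simply to repeat Part A. The idea of releasing the retained constraints when they obstruct descent is due to Zoutendijk [11].

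The *restarted algorithm* is the standard algorithm with two changes. In both, the checking algorithm works on a copy of $v^{(i)}$ and does not alter the current point.

First, when $E^{(i)}$ is dually admissible, compute a bound $\beta$ from (2.1) and apply the checking algorithm. If it yields a point of cost $\beta$, stop, since that point is optimal. Otherwise make a *restart*: empty $B^{(i)}$ and put $E^{(i)}=I(v^{(i)})$. If this set is dually admissible too, stop, since $v^{(i)}$ is optimal by (2.1). If it is not, proceed to step (ii).

Second, apply the checking algorithm in every $K$-th iteration, where $K$ is any fixed positive integer, and stop if it finds a descent ray.

THEOREM 11. *Let the directions satisfy* H1 *with one constant $c$ throughout. Then the restarted algorithm stops after finitely many iterations, either with an optimal solution and multipliers proving its optimality, or with a descent ray. Neither nondegeneracy nor the existence of an optimal solution is assumed.*

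Proof. Suppose that the algorithm does not stop. By Lemma 4 (i), the costs do not tend to $-\infty$. By Lemma 2, $v^{(i)}\to z\in w$. There are infinitely many restarts, for otherwise the iterations after the last one would contradict Theorem 5.

By G2, every constraint that enters infinitely often is active at $z$. Also, $I(v^{(i)})\subset I(z)$ for large $i$. After a sufficiently late restart we therefore have $E^{(i)}\subset I(z)$ in all iterations. At each subsequent restart, (2.1) gives $\beta=az$, so $\beta$ is the optimal value. Since $av^{(i)}\to az$, Lemma 4 (ii) shows that the checking algorithm eventually yields a point of cost $\beta$. The algorithm then stops, a contradiction.

**7. Connections with nonlinear programming.** Since Theorem 5 does not involve the cost, it applies to the minimization on $w$ of a continuously differentiable function $f:R^n\to R$. Projected gradient methods [3], [6] cope with degenerate constraints by projecting onto the whole polyhedron. In the method below, started at an interior point with $\tau<1$, every direction problem has at most $n$ constraints, and they are independent.

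Put

$$\chi_E(x)=\max\{-\nabla f(x)d:\ d\in K_E,\ |d|\le1\}.$$

This function is continuous in $x$ and does not increase when $E$ is enlarged. A point $z\in w$ is *stationary* if $\chi_{I(z)}(z)=0$. Fix $c,\tau\in(0,1]$ and start with an empty list. An iteration from the point $v$ with the list $B$ is as follows.

(i) If $B\ne\emptyset$ and $\chi_{B\cup I(v)}(v)\le\max_{l\in B}s_l(v)$, empty $B$. Then put $E=B\cup I(v)$. If $\chi_E(v)=0$, stop. In that case $B$ is empty and $v$ is stationary.

(ii) Choose any $d\in K_E$ with $|d|=1$ and $-\nabla f(v)d\ge c\chi_E(v)$. Compute $t$ by (3.1), with $t=\infty$ if no constraint is met.

(iii) Starting from $\alpha=\min\{1,\tau t\}$, halve $\alpha$ until the Armijo inequality

$$f(v+\alpha d)\le f(v)+\tfrac12\alpha\nabla f(v)d\tag{7.1}$$

holds, and move to $v+\alpha d$. If $\alpha=\tau t$, a constraint attaining (3.1) enters the list by G3. Otherwise the list is unchanged.

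The exchange in (iii) is well defined by Lemma 3 with $\theta=1$ and $\rho=1-\tau$.

THEOREM 12. *If this method generates an infinite sequence, then all its accumulation points are stationary.*

Proof. Let $z$ be a nonstationary accumulation point. The values $f(v^{(i)})$ decrease, so they tend to $f(z)$. Choose $\eta,\varepsilon>0$ such that, on the closed ball $U$ with centre $z$ and radius $2\varepsilon$,

$$\chi_{I(z)}(x)\ge\eta,\qquad s_l(x)\ge\eta\quad\forall l\notin I(z).\tag{7.2}$$

If $v^{(i)}\in U$, then $\chi_E(v^{(i)})\ge\eta$ after step (i). Indeed, $I(v^{(i)})\subset I(z)$, so the first inequality of (7.2) applies when $B\subset I(z)$. Otherwise $B$ has not been emptied and contains a constraint with slack at least $\eta$, so the bound follows from the test in step (i). By (7.1),

$$f(v^{(i)})-f(v^{(i+1)})\ge\tfrac12c\eta\,|v^{(i+1)}-v^{(i)}|\qquad\text{if }v^{(i)}\in U.\tag{7.3}$$

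Take $i$ with $|v^{(i)}-z|<\varepsilon$ and $f(v^{(i)})-f(z)<c\eta\varepsilon/2$. By induction and (7.3), all later points lie in $U$, and the later steps have total length at most $\varepsilon$. Hence $v^{(i)}\to z$, and the accepted values of $\alpha$ tend to zero.

In these iterations $\nabla f(v)d\le-c\eta$. By the uniform continuity of $\nabla f$ on compact sets, there is $\alpha_0>0$ such that (7.1) holds in all of them whenever $\alpha\le\alpha_0$. A value accepted after halving therefore exceeds $\alpha_0/2$. Consequently, in all late iterations the first trial value is accepted and is less than 1, so it equals $\tau t$. In each such iteration a constraint enters, and G2 holds with $\rho=1-\tau$. It follows, as in (4.1), that from some iteration on only constraints of $I(z)$ enter.

If the list is emptied in a sufficiently late iteration, it is contained in $I(z)$ ever after. Its slacks are then less than $\eta$, and by (7.2) it is never emptied again. Thus the list is emptied only finitely often, and a tail of the sequence is an infinite convergent run. This contradicts Theorem 5.

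**8. Some computational questions.**

8.1. *Cost of an exchange.* As in [7], Section 7.1, complete the rows $A_l$, $l\in B^{(i)}$, by unit rows to a nonsingular matrix with inverse $D$. The product $A_jD$ shows whether $A_j$ depends on the list and gives the coefficients $y_l$. The term $y_0$ follows from (2.3). Rule G3 and the update of $D$ take $O(n^2)$ arithmetic operations, and the line search takes $O(mn)$. Neither $p$ nor $c$ has to be known.

If $y_0\ne0$, the rule removes the oldest nonactive constraint whose removal restores independence. If $y_0=0$, which means that the hyperplanes involved in the dependence have a common point, that constraint is kept and the next one is removed.

8.2. *Search directions.* With shortened steps, the stopping test and one possible direction can be read from $aD$. If its $k$-th entry is nonzero and belongs to an added unit row, then the $k$-th column of $D$, with a suitable sign, lies in $K_0\cap K_{B^{(i)}}$. If the entry is positive and belongs to a stored constraint, then the negative of that column does. If neither case occurs for any $k$, then $B^{(i)}$ is dually admissible. These directions come from a finite set, so they satisfy H1.

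**9. Conclusions.** The main result is Theorem 6. For directions that respect the stored constraints, removing the second oldest nonvanishing term of a linear dependence reduces the storage needed for finiteness of Part A from $p$ constraints to $n$, and $n$ is the least possible number. With $n-1$ more constraints the angle condition becomes unnecessary, provided the optimal set is nonempty and bounded.

We have not decided whether $2n-2$ constraints suffice in that case, and we have no explicit value for the bound in Theorem 8. Rule G3 relies on exact tests for zero, and its behaviour under rounding errors has not been studied.
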